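# Hidden Smoothness without Exploration in Decentralized Single-Timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Li proved that decentralized single-timescale Actor-Critic (AC) with linear function approximation has sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$. Their proof rests on the *hidden smoothness* of the optimal critic, which they derive from the assumption that every policy explores every feature direction. Softmax policies readily violate this assumption. We show that the smoothness does not depend on it. On a finite unichain MDP, the optimal critic and its first two derivatives are bounded uniformly over policies and transition kernels. We then prove that the same algorithms have sample complexity $\mathcal O(\varepsilon^{-2})$ on one Markovian trajectory with no exploration assumption, up to the usual approximation and sampling errors. The critic does suffer: its parameter error can stay of constant order, and its mean squared error after $K$ steps is $\Theta(K^{-1/4})$ in the worst case. The actor keeps the rate $K^{-1/2}$ because its bias is governed by the critic's mean *absolute* error, which we control with a policy-dependent Lyapunov function.

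## 1 Introduction

In the networked model of multi-agent reinforcement learning (Zhang et al., 2018), agents share a state, receive private rewards, and maximize the mean reward by exchanging parameters with their neighbors. Luo and Li (2023) analyzed AC for this model in its single-timescale form, with one sample per iteration and step sizes in a fixed ratio. Their main tool is that the optimal linear critic $\omega^*(\theta)$ has a Lipschitz Jacobian in the policy parameter $\theta$. They derive both this property and their rate from a *sufficient exploration* assumption. For critic features $\phi(s)$ and reward features $\varphi(s,a)$, it is equivalent to

$$
\inf_\theta\lambda_{\min}\big(\mathbb E_\theta[\phi\phi^T]\big)>0,\qquad \inf_\theta\lambda_{\min}\big(\mathbb E_\theta[\varphi\varphi^T]\big)>0, \tag{E}
$$

where $\mathbb E_\theta$ is the stationary expectation under the policy $\pi_\theta$.

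**Related works and motivations.** A condition like (E) is standard for AC with a linear critic. It is used in two-timescale analysis (Wu et al., 2020), in double-loop decentralized analysis (Chen et al., 2022), and in single-timescale analysis (Chen et al., 2021; Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023). It is especially restrictive for the reward estimator. Tabular softmax policies approach deterministic ones, under which $\mathbb E[\varphi\varphi^T]$ has rank at most $|\mathcal S|$. So (E) fails for this class whenever there are more reward features than states. This includes the tabular case, in which the approximation error is zero.

For a *fixed* policy, temporal difference (TD) learning has guarantees that need no eigenvalue bound (Bhandari et al., 2018; Lee and Orabona, 2025). Hu et al. (2022) avoid explicit exploration for a double-loop natural AC method in linear MDPs. In the tabular setting, Kumar et al. (2026) reach global optimality with $\mathcal O(\varepsilon^{-2})$ samples using momentum, and Hamza and Chen (2026) do so with $\tilde{\mathcal O}(\varepsilon^{-2})$ samples under minimal assumptions. None of these results covers a general linear critic that tracks a moving target on the actor's timescale. This leads us to ask:

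*Is the optimal critic still smooth when the matrix that defines it degenerates, and if so, does single-timescale AC keep its rate?*

**Main contributions.** Both answers are yes.

- We bound $\omega^*$ and its first two derivatives with no exploration or mixing-time assumption. The bounds involve the feature dimension $d$ and a geometric gap $\delta$, which is positive for every finite feature set. Their order $\delta^{-\Theta(d)}$ is unavoidable (Theorem 1).
- We prove that both AC algorithms of Luo and Li have sample complexity $\mathcal O(\varepsilon^{-2})$ without (E). The bound has no logarithmic factor and is uniform over initial policies. The required step size ratio does not depend on the transition kernel (Theorem 2). To our knowledge, this is new for a single agent as well.
- We show that the critic guarantee on which earlier single-timescale proofs rely is false without (E). We also find the exact worst-case order of the critic's mean squared error (Theorem 3).

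**Discussion on the techniques.** That weighted least-squares solutions are bounded uniformly in the weights is due to Dikin (1974), Stewart (1989) and Todd (1990). Theorem 1 is a differentiable counterpart for the nonsymmetric TD equation. The auxiliary Lemma 5 is a bound of perceptron-cycling type (Block and Levin, 1970; Meshulam, 1996), combined with a pathwise energy estimate in the spirit of Schapire and Warmuth (1996). Lemma 1 parallels the finite-length theorem for products of projections of Güntürk and Thao (2019). Parameter-dependent Lyapunov equations are classical for slowly varying, uniformly stable systems (Desoer, 1969). Our key step is that a suitable Lyapunov equation has a uniformly smooth solution even though uniform stability is lost.

## 2 Preliminary

### 2.1 Markov decision process

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space, a kernel $\mathcal P(s'|s,a)$ and a discount $\gamma\in(0,1)$. Agent $i$ receives $r^i(s,a)$, and $\bar r=\frac1N\sum_i r^i$. The joint policy is $\pi_\theta(a|s)=\prod_i\pi_{\theta^i}(a^i|s)$, where $\theta$ ranges over a Euclidean space. Its score $\psi_\theta=\nabla_\theta\log\pi_\theta$ has blocks $\psi^i_\theta$. The value function and the normalized objective are

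$$
V_\theta(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\bar r(s_k,a_k)\,\Big|\,s_0=s\Big],\qquad J(\theta)=(1-\gamma)\,\mathbb E_{s\sim\mu_0}V_\theta(s).
$$

Let $P_\theta$ be the state transition matrix and $\mu_\theta$ its stationary law. We write $\mathbb E_\theta$ for expectation over $\xi=(s,a,s')$ with law $p_\theta(\xi)=\mu_\theta(s)\pi_\theta(a|s)\mathcal P(s'|s,a)$. Norms are Euclidean norms or the induced operator norms.

### 2.2 Policy gradient theorem

Define
$$
h_0(\theta)=\mathbb E_\theta\big[(\bar r(s,a)+\gamma V_\theta(s')-V_\theta(s))\,\psi_\theta(s,a)\big].
$$
By the policy gradient theorem, $\nabla J(\theta)$ is the same expression with $\mu_\theta$ replaced by the discounted visitation distribution. We measure the resulting sampling error by
$$
\varepsilon_{sp}=\sup_\theta\|\nabla J(\theta)-h_0(\theta)\|^2 .
$$
As in Luo and Li (2023), it is $\mathcal O((1-\gamma)^2)$ for fixed mixing constants.

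## 3 Algorithms

We study the two algorithms of Luo and Li under Markovian sampling: $a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$. Abbreviate $\phi_k=\phi(s_k)$, $\varphi_k=\varphi(s_k,a_k)$ and $r_k^i=r^i(s_k,a_k)$.

### 3.1 Reward estimator version

**Algorithm 1.** Start from any $\theta_0$ and from $\omega_0^i=0$, $\lambda_0^i=0$. When $K_c$ divides $k$, put $\tilde\omega_k^i=\sum_jW^{ij}\omega_k^j$ and $\tilde\lambda_k^i=\sum_jW^{ij}\lambda_k^j$. Otherwise put $\tilde\omega_k^i=\omega_k^i$ and $\tilde\lambda_k^i=\lambda_k^i$. Then update

$$
\begin{aligned}
\omega_{k+1}^i&=\tilde\omega_k^i+\beta\big(r_k^i+(\gamma\phi_{k+1}-\phi_k)^T\omega_k^i\big)\phi_k,\\
\lambda_{k+1}^i&=\tilde\lambda_k^i+\beta\big(r_k^i-\varphi_k^T\lambda_k^i\big)\varphi_k,\\
\theta_{k+1}^i&=\theta_k^i+\alpha\big(\hat r_k^i+(\gamma\phi_{k+1}-\phi_k)^T\omega_{k+1}^i\big)\psi^i_{\theta_k}(s_k,a_k),\qquad \hat r_k^i=\varphi_k^T\lambda_{k+1}^i .
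\end{aligned}
$$

The original updates also project onto balls whose radii are defined through (E). We omit the projections. By Lemma 6, they would never act for any radius of at least $\Gamma+\sqrt N$, with $\Gamma$ as in (1) below.

### 3.2 Noisy reward version

**Algorithm 2.** Drop $\lambda$ and use $\hat r_k^i=\sum_j(W^{K_r})^{ij}r_k^j(1+\zeta_k^j)$, where the $\zeta_k^j$ are fresh independent $\mathcal N(0,\sigma^2)$ variables. With $N=1$ and $\sigma=0$ this is ordinary single-agent AC. In statements about Algorithm 2, all terms involving $\lambda$ or $\varphi$ are omitted.

## 4 Main results

### 4.1 Assumptions

**Assumption 1 (boundedness).** We have $|r^i|\le1$, $\|\phi\|\le1$ and $\|\varphi\|\le1$.

**Assumption 2 (policy).** We have $\pi_\theta(a|s)>0$ and $\|\psi_\theta\|\le C_\psi$, and $\psi_\theta$ is $L_\psi$-Lipschitz in $\theta$.

**Assumption 3 (mixing).** There are $\kappa>0$ and $\rho\in(0,1)$ with $d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le\kappa\rho^k$ for all $\theta,s,k$.

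**Assumption 4 (network).** The matrix $W$ is doubly stochastic, and its second singular value is $\nu<1$.

These are the assumptions of Luo and Li with (E) deleted and rewards normalized. Assumption 3 allows state and action probabilities to be arbitrarily small.

A *flat* of a finite set $F$ of vectors is the span of a subset of $F$, including $\{0\}$. The *gap* of $F$ is the least distance from a vector of $F$ to a flat that does not contain it (we set it to $1$ if $F=\{0\}$). It is always positive. Let $\delta\in(0,1]$ be the smaller gap of the two feature sets and $d$ the larger of their dimensions. Put

$$
\Gamma=2\Big(\frac{20}{(1-\gamma)\delta}\Big)^{d},\qquad L=1+3|\mathcal S|C_\psi+\sqrt{2|\mathcal S|L_\psi}. \tag{1}
$$

We treat the critic and the reward estimator together. For the critic, let $(f,f')=(\phi(s),\phi(s'))$. For the reward estimator, let $f=f'=\varphi(s,a)$ and read $\gamma$ as $0$ in the next display. Define

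$$
A_\theta=\mathbb E_\theta[f(f-\gamma f')^T],\qquad b_\theta=\mathbb E_\theta[f\bar r],\qquad [u]_\theta=\mathbb E_\theta|f^Tu| .
$$

The vectors $f$ and $f'$ have the same law under $p_\theta$. The span $H$ of its support does not depend on $\theta$. Since $u^TA_\theta u\ge(1-\gamma)\mathbb E_\theta(f^Tu)^2$, the matrix $A_\theta$ is invertible on $H$, although its inverse may be unbounded in $\theta$. We regard all such matrices as operators on $H$, extended by zero on $H^\perp$. The optimal parameters $\omega^*(\theta)$ and $\lambda^*(\theta)$ are the respective vectors $A_\theta^{-1}b_\theta$. The approximation error is

$$
\varepsilon_{app}=\sup_\theta\mathbb E_\theta\big[(V_\theta(s)-\phi(s)^T\omega^*(\theta))^2+(\bar r(s,a)-\varphi(s,a)^T\lambda^*(\theta))^2\big].
$$

### 4.2 Smoothness of the optimal critic

**Theorem 1.** *(a) Suppose that Assumptions 1 and 2 hold and that $P_\theta$ has a single recurrent class. Then for all $\theta,\theta'$,*
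$$
\|\omega^*(\theta)\|\le\Gamma,\qquad\|\nabla\omega^*(\theta)\|\le3L\Gamma^2,\qquad\|\nabla\omega^*(\theta)-\nabla\omega^*(\theta')\|\le15L^2\Gamma^3\|\theta-\theta'\|.
$$
*The same bounds hold for $\lambda^*$.*

*(b) For every $d\ge2$ and $\delta\in(0,1]$, there is an MDP with $2d$ states and a softmax policy, satisfying Assumptions 1–3 with absolute constants, in which $\sup_\theta\|\omega^*(\theta)\|\ge\gamma^{d-1}\delta^{-d}$ and the Lipschitz constant of $\nabla\omega^*$ is at least $\gamma^{d-1}\delta^{-d}/11$.*

### 4.3 Sample complexity for Algorithms 1 and 2

Let $\bar\omega_k$ and $\bar\lambda_k$ be the network averages, and set
$$
m_k=[\bar\omega_k-\omega^*(\theta_k)]_{\theta_k}+[\bar\lambda_k-\lambda^*(\theta_k)]_{\theta_k},
$$
where each bracket uses its own features.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Fix $\bar\alpha>0$ and $c\ge(420L\Gamma^6)^2$. Let $\alpha=\bar\alpha/\sqrt K$, $\beta=c\alpha$ and $K_c\le K^{1/4}$. For Algorithm 2, let also $\nu^{K_r}\le K^{-1/4}$. If $K$ is large enough that $\beta\le(1-\gamma)/50$ and $\beta K_c\le(1-\nu)/3$, then both algorithms satisfy*
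$$
\frac1K\sum_{k<K}\mathbb E\big[\|\nabla J(\theta_k)\|^2+m_k^2\big]\le\frac{C}{\sqrt K}+16\,\varepsilon_{sp}+80\,C_\psi^2\,\varepsilon_{app}.
$$
*Here $C$ is polynomial in $\Gamma,L,N,c,\bar\alpha^{\pm1},\sigma,\kappa,(1-\rho)^{-1},(1-\nu)^{-1},(1-\gamma)^{-1}$ and depends on nothing else.*

Thus $\mathcal O(\varepsilon^{-2})$ samples suffice for accuracy $\varepsilon$ above the two error terms, and these terms are not multiplied by $\Gamma$.

The constant $\Gamma\ge1$ enters only through Lemma 5, so any better bound there can replace it. For tabular or state-aggregation features, every coordinate in that lemma stays in $[-\frac1{1-\gamma},\frac1{1-\gamma}]$. One can then take $\Gamma=\sqrt d/(1-\gamma)$, and all constants become polynomial in the problem size.

### 4.4 Convergence of the critic

Let $e_k=\bar\omega_k-\omega^*(\theta_k)$. Theorem 1 and Lemma 6 give $\|e_k\|\le2\Gamma$, so $\mathbb E_{\theta_k}(\phi^Te_k)^2\le2\Gamma m_k$. When $\varepsilon_{app}=\varepsilon_{sp}=0$, Theorem 2 therefore bounds the averaged mean squared error by $\mathcal O(K^{-1/4})$. This is slower than the rate available under (E), and it is sharp.

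**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\bar\alpha,c>0$. There is $c'>0$ with the following property. For every large $K$, there is a single-agent instance with two states, two actions and a tabular critic, which satisfies Assumptions 1–4 with absolute constants and has $\varepsilon_{app}=\varepsilon_{sp}=0$. On it, Algorithm 2 with $\sigma=0$, $\alpha=\bar\alpha/\sqrt K$ and $\beta=c\alpha$ satisfies*
$$
\frac1K\sum_{k<K}\mathbb E\|e_k\|^2\ge c',\qquad
\frac1K\sum_{k<K}\mathbb E\big[\mathbb E_{\theta_k}(\phi^Te_k)^2\big]\ge\frac{c'}{K^{1/4}},\qquad
\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\ge\frac{c'}{\sqrt K}.
$$

The last inequality shows that the rate in Theorem 2 is exact for this algorithm. The first two show that this rate cannot be obtained by bounding the actor's squared bias by the critic's parameter error or mean squared error.

### 4.5 Proof sketch

The bias that a critic error $e$ causes in the actor is at most $2C_\psi[e]_\theta$. We therefore measure the critic by $[\cdot]_\theta$. The mean TD dynamics may be arbitrarily slow, but its accumulated error in this seminorm is bounded.

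**Lemma 1 (finite length).** *For every $\theta$ and $u\in H$, writing $A=A_\theta$ and $[\cdot]=[\cdot]_\theta$:*

1. $\int_0^\infty[e^{-tA}u]\,dt\le\Gamma\|u\|$;
2. $\Gamma^{-1}[u]\le\|Au\|\le2[u]$, *and* $[e^{-tA}u]\le2\Gamma[u]$ *for* $t\ge0$;
3. $\|A^{-1}\mathbb E_\theta[fy]\|\le\Gamma\max_\xi|y(\xi)|$ *for every function* $y$.

Each derivative of $\omega^*$ has the form in part 3, which gives Theorem 1(a). For Theorem 2, we replace the term $\|e\|^2$ in the Lyapunov function of Luo and Li by $e^TX_\theta e$, where

$$
A_\theta^TX_\theta+X_\theta A_\theta=A_\theta^TA_\theta . \tag{2}
$$

Let $\partial$ and $\partial'$ denote derivatives in $\theta$ along unit vectors.

**Lemma 2 (smoothness of the Lyapunov matrix).** *The matrix $X_\theta$ is symmetric and positive semidefinite, and for all $u$,*
$$
\|X_\theta u\|\le8\Gamma^2[u]_\theta,\qquad\|(\partial X_\theta)u\|\le80L\Gamma^4[u]_\theta,\qquad\|(\partial'\partial X_\theta)u\|\le1400L^2\Gamma^6[u]_\theta .
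$$

To first order, a mean critic step lowers $e^TX_\theta e$ by at least $\beta[e]_\theta^2/\Gamma^2$. An actor step $\alpha h$ raises it by only $\mathcal O(\alpha\|h\|[e]_\theta)$, even if $\|e\|$ is of constant order. The dissipation, the drift of the target and the actor's bias are now all expressed in one seminorm, so a constant ratio $\beta/\alpha$ balances them.

## 5 Conclusion and future direction

On a finite MDP, hidden smoothness follows from the geometry of the feature set, and single-timescale AC keeps its sample complexity without exploration. Our constants are conservative. Theorem 1(b) shows that the smoothness constant can be exponential in $d$, but we have not shown that the step size ratio or the constant in Theorem 2 must be. Theorem 2 also retains uniform mixing and concerns stationarity only. Determining the smallest admissible ratio is a natural next question.

## A Auxiliary lemmas

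All first derivatives below are locally Lipschitz. Hence $\partial'\partial$ exists almost everywhere on each line in the direction of $\partial'$, and a bound on it there is a Lipschitz bound for the first derivative. Second derivatives are meant in this sense.

The first lemma is a differential form of the entrywise stability of stationary distributions (O'Cinneide, 1993).

**Lemma 3 (relative smoothness of the stationary law).** *Under the hypotheses of Theorem 1(a), $|\partial p_\theta(\xi)|\le Lp_\theta(\xi)$ and $|\partial'\partial p_\theta(\xi)|\le L^2p_\theta(\xi)$.*

*Proof.* Since $\pi_\theta>0$, the recurrent class and the support of $p_\theta$ do not depend on $\theta$. Let the class have $n$ states. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\mu_\theta(s)=T_s/\sum_{s'}T_{s'}$. Here $T_s$ is the sum, over spanning trees of the class directed toward $s$, of the product of the transition probabilities on the edges.

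After expanding $P_\theta$ over actions, both $T_s$ and $\sum_{s'}T_{s'}$ have the form $\sum_jc_je^{g_j(\theta)}$, where $c_j>0$ and $g_j$ is a sum of $n-1$ log-probabilities of actions. The gradient of the logarithm of such a sum is $\sum_jw_j\nabla g_j$, with probability weights $w_j\propto c_je^{g_j}$. Its norm is at most $(n-1)C_\psi$. Moreover,
$$
\sum_j|\partial w_j|=\sum_jw_j\Big|\partial g_j-\sum_lw_l\,\partial g_l\Big|\le(n-1)C_\psi ,
$$
so this gradient is Lipschitz with constant $(n-1)L_\psi+(n-1)^2C_\psi^2$.

Adding the term $\log\pi_\theta$, we find that $\nabla\log p_\theta$ is bounded by $2nC_\psi$ and is $(2nL_\psi+2n^2C_\psi^2)$-Lipschitz. The claims follow from $\partial p=p\,\partial\log p$ and $\partial'\partial p=p\,(\partial'\partial\log p+\partial'\log p\;\partial\log p)$. ∎

The next lemma is the standard Poisson equation argument (Benveniste et al., 1990). Let $\mathcal F_k$ be the history up to and including $s_k$ and the $k$-th iterates. Let $\xi_k=(s_k,a_k,s_{k+1})$.

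**Lemma 4 (Markovian noise).** *Suppose that Assumptions 2 and 3 hold. Let $z_k$ be an $\mathcal F_k$-measurable vector that includes $\theta_k$. Let $\Psi(z,\xi)$ be bounded and Lipschitz in $z$, with $\mathbb E_\theta\Psi(z,\cdot)=0$. Then*
$$
\Big|\sum_{k<K}\mathbb E\,\Psi(z_k,\xi_k)\Big|\le C\Big(1+\sum_{k<K}\mathbb E\|z_{k+1}-z_k\|\Big),
$$
*where $C$ is polynomial in $L,\kappa,(1-\rho)^{-1}$ and the two bounds on $\Psi$.*

*Proof.* Let $\bar\Psi_z(s)$ be the mean of $\Psi(z,\xi)$ given $s$. The matrix
$$
Z_\theta=(I-P_\theta+\mathbf 1\mu_\theta^T)^{-1}=I+\sum_{t\ge1}(P_\theta^t-\mathbf 1\mu_\theta^T)
$$
is bounded on $\ell_\infty$ by Assumption 3. It is Lipschitz in $\theta$ by the resolvent identity, Assumption 2 and Lemma 3. Hence $u_z=Z_\theta\bar\Psi_z$ is bounded and Lipschitz in $z$, and $u_z-P_\theta u_z=\bar\Psi_z$. Therefore
$$
\mathbb E\Psi(z_k,\xi_k)=\mathbb E[u_{z_k}(s_k)-u_{z_k}(s_{k+1})].
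$$
The sum telescopes up to the terms $\mathbb E[u_{z_{k+1}}(s_{k+1})-u_{z_k}(s_{k+1})]$, each of size at most $C\,\mathbb E\|z_{k+1}-z_k\|$. ∎

We need the following bound both along sample paths and for the mean dynamics, so we state it for a sequence of laws.

**Lemma 5 (cycling bound).** *Let $F$ be a finite subset of the unit ball of $\mathbb R^d$ with gap at least $\delta$. Let $\gamma\in[0,1)$ and $0<\beta\le(1-\gamma)/50$. Let $q_0,q_1,\dots$ be laws of $(f,f',y)\in F\times F\times[-1,1]$ such that $f'$ under $q_k$ has the law of $f$ under $q_{k+1}$. If $\omega_0=0$ and*
$$
\omega_{k+1}=\omega_k+\beta\,\mathbb E_{q_k}\big[f\,(y+(\gamma f'-f)^T\omega_k)\big],
$$
*then $\|\omega_k\|\le\Gamma$ for all $k$.*

*Proof.* Put $\chi=1-\gamma$, $\Lambda=20/(\chi\delta)$ and $R_j=\Lambda^j-1$. For a flat $U$, let $\Pi_U$ be the orthogonal projection onto $U^\perp$, and set
$$
Q_k^U=\|\Pi_U\omega_k\|^2-\beta\,\mathbb E_{q_k}(f^T\Pi_U\omega_k)^2+R_{\dim U}^2 .
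$$
We show that $\max_UQ_k^U$ is nonincreasing. Then $(1-\beta)\|\omega_k\|^2\le Q_k^{\{0\}}\le R_d^2$, which proves the lemma.

Fix $k$, let $U$ maximize $Q_{k+1}^U$, and let $j=\dim U$. It suffices to prove $Q_{k+1}^U\le Q_k^U$. Expectations below are under $q_k$. Write
$$
x=\Pi_U\omega_{k+1},\quad w=\omega_{k+1}-x,\quad u=f^Tx,\quad u'=f'^Tx,\quad\Delta=y+(\gamma f'-f)^T\omega_k,\quad g=\mathbb E[f\Delta].
$$
Let $v_0=(\mathbb Eu^2)^{1/2}$, $v_1=(\mathbb Eu'^2)^{1/2}$ and $M=\max(v_0,v_1)$. The condition on the marginals gives $Q_{k+1}^U=\|x\|^2-\beta v_1^2+R_j^2$.

*Step 1: energy estimate.* We have $\Pi_U\omega_k=x-\beta\Pi_Ug$. With $\ell=\beta\|\Pi_Ug\|$,
$$
Q_k^U-R_j^2\ge\|x\|^2-2\beta\mathbb E[u\Delta]+\ell^2-\beta(v_0+\ell)^2\ge\|x\|^2-2\beta\mathbb E[u\Delta]-\frac{\beta v_0^2}{1-\beta}.
$$
Also $|\Delta-(\gamma u'-u)|\le Z:=1+2\|w\|+2\beta\|g\|$. Using $2\mathbb E[uu']\le v_0^2+v_1^2$, we get
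$$
\frac{Q_{k+1}^U-Q_k^U}{\beta}\le-(\chi-2\beta)v_0^2-\chi v_1^2+2Z\,\mathbb E|u|. \tag{3}
$$

*Step 2: comparison with the zero flat.* The inequality $Q_{k+1}^{\{0\}}\le Q_{k+1}^U$ gives $(1-\beta)\|w\|^2-2\beta v_1\|w\|\le R_j^2$. Hence $\|w\|\le1.1R_j+2.1\beta M$. Together with $\|g\|\le2M+Z$, this yields $Z\le3\Lambda^j+10\beta M$. Since $\mathbb E|u|\le M$ and $\beta\le\chi/50$, the right side of (3) is at most
$$
-\frac\chi3\big(M^2-T\,\mathbb E|u|\big),\qquad T=18\Lambda^j/\chi .
$$
This is nonpositive if $M\ge T$. Assume from now on that $M<T$.

*Step 3: comparison with larger flats.* Take $f_0\in F\setminus U$. Let $U'=U+\mathbb Rf_0$ and $t=|f_0^Tx|/\|\Pi_Uf_0\|$. Then $\Pi_{U'}\omega_{k+1}$ is obtained from $x$ by removing an orthogonal component of length $t$. So $Q_{k+1}^{U'}\le Q_{k+1}^U$ gives
$$
(1+\beta)t^2+2\beta v_1t\ge R_{j+1}^2-R_j^2\ge\frac{10}{9}\cdot\frac{T^2}{\delta^2},
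$$
where we used $R_{j+1}\ge19T/(18\delta)$ and $R_j\le T/(18\delta)$. If $t<T/\delta$, the left side is below $1.06\,T^2/\delta^2$, which is impossible. Thus $|f_0^Tx|\ge\delta t\ge T$.

Vectors $f\in U$ give $u=0$. Hence $u^2\ge T|u|$ always, and $M^2\ge T\,\mathbb E|u|$. ∎

## B Supporting lemmas

### B.1 Proof of Lemma 1

Fix $n$ and a small $\beta$. Apply Lemma 5 with $(f,f')$ distributed according to $p_\theta$ at every step. At step $k<n$, take $y=\operatorname{sign}\big(f^T(I-\beta A^T)^{n-1-k}u\big)$. Solving the linear recursion gives
$$
\beta\sum_{j<n}\big[(I-\beta A^T)^ju\big]=u^T\omega_n\le\Gamma\|u\|.
$$
Take $\beta=t/n$, let $n\to\infty$, and then let $t\to\infty$. This proves part 1 with $A^T$ in place of $A$.

Because $f$ and $f'$ have the same law, $A^T=\mathbb E_\theta[f'(f'-\gamma f)^T]$. Exchanging $f$ and $f'$ therefore transposes $A$ and leaves $[\cdot]$ unchanged. This proves part 1 for $A$.

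On $H$ we have $A^{-1}=\int_0^\infty e^{-tA}dt$. By the triangle inequality, for $v\in H$,
$$
[A^{-1}v]\le\Gamma\|v\|,\qquad[A^{-T}v]\le\Gamma\|v\|.
$$
The first inequality gives $[u]\le\Gamma\|Au\|$, while $\|Au\|\le\mathbb E_\theta|f^Tu|+\gamma\mathbb E_\theta|f'^Tu|\le2[u]$. Since $A+A^T\succeq0$, the map $e^{-tA}$ is nonexpansive. So $[e^{-tA}u]\le\Gamma\|e^{-tA}Au\|\le2\Gamma[u]$, which completes part 2.

The second inequality gives part 3, because $v^TA^{-1}\mathbb E_\theta[fy]=\mathbb E_\theta[y\,f^TA^{-T}v]$. ∎

### B.2 Proof of Lemma 2

Fix $\theta$. For an operator $B$ on $H$, let $|B|$ be the least constant with $\|Bu\|\le|B|\,[u]$ for all $u$. Lemma 3 gives
$$
|A|\le2,\qquad|\partial A|\le2L,\qquad|\partial'\partial A|\le2L^2 .
$$
The equation $A^TZ+ZA=Q$ has the unique solution $Z=\int_0^\infty e^{-tA^T}Qe^{-tA}dt$ on $H$, and this solution depends smoothly on $(A,Q)$. In particular, $X$ is symmetric and positive semidefinite.

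If $Q=\sum_jB_j^TD_j$, then Lemma 1 gives
$$
|u^TZv|\le\sum_j|B_j||D_j|\int_0^\infty[e^{-tA}u]\,[e^{-tA}v]\,dt\le2\Gamma^2\|u\|\,[v]\sum_j|B_j||D_j| .
$$
That is,
$$
|Z|\le2\Gamma^2\sum_j|B_j||D_j|. \tag{4}
$$
Applying (4) to (2) gives $|X|\le8\Gamma^2$, and so $|A-X|\le10\Gamma^2$.

Write $\operatorname{sym}B=B+B^T$. Differentiating (2) once and twice gives
$$
\begin{aligned}
A^T\partial X+(\partial X)A&=\operatorname{sym}\big[(\partial A)^T(A-X)\big],\\
A^T\partial'\partial X+(\partial'\partial X)A&=\operatorname{sym}\big[(\partial'\partial A)^T(A-X)+(\partial A)^T(\partial'A-\partial'X)-(\partial'A)^T\partial X\big].
\end{aligned}
$$
By (4), the first line gives $|\partial X|\le80L\Gamma^4$. The second line then gives
$$
|\partial'\partial X|\le4\Gamma^2(20+164+160)L^2\Gamma^4\le1400L^2\Gamma^6.\qquad∎
$$

### B.3 Consensus error

**Lemma 6.** *Under the conditions of Theorem 2, on every trajectory and for all $k$,*
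$$
\|\bar\omega_k\|\le\Gamma,\qquad D_k:=\Big(\sum_i\|\omega_k^i-\bar\omega_k\|^2\Big)^{1/2}\le\frac{3\sqrt N\beta K_c}{1-\nu}\le\sqrt N .
$$
*The same bounds hold for $\lambda$.*

*Proof.* The update is affine and $W$ is doubly stochastic, so $\bar\omega_k$ follows TD(0) with reward $\bar r$. Apply Lemma 5 with $q_k$ the point mass at $(\phi_k,\phi_{k+1},\bar r(s_k,a_k))$. For $\bar\lambda_k$, use $(\varphi_k,\varphi_{k+1},\bar r(s_k,a_k))$ and discount $0$.

Let $\nu_t=\nu$ if $K_c$ divides $t$, and $\nu_t=1$ otherwise. Then $D_0=0$ and $D_{t+1}\le(\nu_t+2\beta)D_t+\beta\sqrt N$. If $D_t\le\sqrt N$ for all $t\le k$, it follows that
$$
D_{k+1}\le3\beta\sqrt N\sum_{t\le k}\ \prod_{t<l\le k}\nu_l\le\frac{3\sqrt N\beta K_c}{1-\nu}\le\sqrt N .
$$
Induction completes the proof, and the argument for $\lambda$ is identical. ∎

## C Proof of main results

### C.1 Proof of Theorem 1

**(a)** Part 3 of Lemma 1 gives $\|\omega^*\|\le\Gamma$. Let $\Delta^*(\xi)=\bar r+(\gamma f'-f)^T\omega^*(\theta)$. Then $|\Delta^*|\le3\Gamma$ and $\sum_\xi p_\theta f\Delta^*=0$. Differentiating this identity gives
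$$
A\,\partial\omega^*=\sum_\xi f\,\Delta^*\partial p,\qquad
A\,\partial'\partial\omega^*=\sum_\xi f\,\big(\Delta^*\partial'\partial p+\partial'\Delta^*\,\partial p+\partial\Delta^*\,\partial'p\big).
$$
By Lemma 3, the first right side is $\mathbb E_\theta[fy]$ with $|y|\le3L\Gamma$. Hence $\|\partial\omega^*\|\le3L\Gamma^2$ and $|\partial\Delta^*|\le6L\Gamma^2$. The second right side is then $\mathbb E_\theta[fy]$ with $|y|\le15L^2\Gamma^2$, so $\|\partial'\partial\omega^*\|\le15L^2\Gamma^3$. The proof for $\lambda^*$ is the same.

**(b)** The states are $o$, $x_1,\dots,x_d$ and $y_1,\dots,y_{d-1}$, and we write $y_0=o$. With $\mathbf e_j$ the standard basis, let
$$
\phi(o)=0,\qquad\phi(x_j)=\delta\mathbf e_j,\qquad\phi(y_j)=\mathbf e_j\quad(j\ge1).
$$
The flats are coordinate subspaces, so the gap is $\delta$. Take $\varphi\equiv1$.

In every state, action $j\in\{1,\dots,d\}$ has probability $\pi_j\propto e^{\theta_j}$. From $o$, action $j$ leads to $x_j$ or back to $o$, each with probability $1/2$. Under every action, $x_j$ leads to $y_{j-1}$, and $y_j$ leads to $o$ for $j\ge1$. The reward is $1$ at $x_1$ and $0$ elsewhere. From any state, the chain is at $o$ two steps later with probability at least $1/4$. Thus Assumptions 1–3 hold with absolute constants.

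Put $\pi_{d+1}=0$. The stationary masses of $x_j$ and $y_j$ are $\mu_\theta(o)\pi_j/2$ and $\mu_\theta(o)\pi_{j+1}/2$. The $j$-th TD equation is therefore
$$
\pi_j\delta\,(t_j-\delta\omega_j^*)-\pi_{j+1}\omega_j^*=0,\qquad t_1=1,\quad t_j=\gamma\omega_{j-1}^*\ \ (j\ge2).
$$
With $S(t)=1/(1+e^{-t})$, its solution satisfies
$$
\omega_d^*(\theta)=\gamma^{d-1}\delta^{-d}\prod_{j<d}S(\theta_j-\theta_{j+1}+2\ln\delta).
$$
All factors can be made arbitrarily close to $1$ simultaneously. Only the first depends on $\theta_1$, and $\max|S''|=1/(6\sqrt3)>1/11$. Both claims follow. ∎

### C.2 Proof of Theorem 2

Below, $C$ denotes constants of the kind allowed in the statement.

**Step 1: the averaged recursion.** Let $z_k=(\theta_k,\bar\omega_k,\bar\lambda_k)$. By Lemma 6, it stays in the convex set $\mathcal Z=\{\|\omega\|\le\Gamma,\ \|\lambda\|\le\Gamma\}$. Define
$$
G(z,\xi)=\Big(\big(\varphi^T\lambda+(\gamma\phi'-\phi)^T\omega\big)\psi_\theta,\ \ c\big(\bar r+(\gamma\phi'-\phi)^T\omega\big)\phi,\ \ c\big(\bar r-\varphi^T\lambda\big)\varphi\Big),
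$$
where $\phi'=\phi(s')$. For Algorithm 2, replace $\varphi^T\lambda$ by $\bar r$ and drop the last block. The map $G$ is bounded and Lipschitz on $\mathcal Z$, and
$$
z_{k+1}=z_k+\alpha\big(G(z_k,\xi_k)+(\iota_k+n_k,0,0)\big).
$$

The term $\iota_k$ collects the consensus error, the use of the $(k+1)$-th critic and reward estimator in the actor step, and the inexact reward averaging in Algorithm 2. Lemma 6 gives $\|\iota_k\|\le C\beta K_c$, with an additional $C\nu^{K_r}$ for Algorithm 2. In both cases $\|\iota_k\|\le CK^{-1/4}$.

The term $n_k$ comes from the Gaussian noise and is zero for Algorithm 1. It has mean zero given $(\mathcal F_k,\xi_k)$, and $\mathbb E\|n_k\|^2\le C$.

**Step 2: the Lyapunov function.** Let $e=\omega-\omega^*(\theta)$ and $\tilde e=\lambda-\lambda^*(\theta)$. Let $X_\theta$ and $\tilde X_\theta$ solve (2) for the critic and the reward estimator. Set
$$
\mathbb V(z)=-J(\theta)+e^TX_\theta e+\tilde e^T\tilde X_\theta\tilde e,\qquad m=[e]_\theta+[\tilde e]_\theta .
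$$
We have $J=(1-\gamma)\mu_0^T(I-\gamma P_\theta)^{-1}r_\theta$, where $r_\theta(s)=\sum_a\pi_\theta(a|s)\bar r(s,a)$. By Assumption 2, $J$ is bounded and has a bounded Lipschitz gradient. By Theorem 1 and Lemma 2, the same holds for $\mathbb V$ on $\mathcal Z$.

Since $\|e\|\le2\Gamma$,
$$
|\partial(e^TXe)|=|e^T(\partial X)e-2(\partial\omega^*)^TXe|\le208L\Gamma^5[e]_\theta .
$$
The same bound holds for $\tilde e$, so
$$
\|\nabla_\theta\mathbb V+\nabla J\|\le208L\Gamma^5\,m. \tag{5}
$$

**Step 3: the mean drift.** Let $\bar G(z)=\mathbb E_\theta G(z,\cdot)$, and let $h(z)$ be its actor block. Its critic block is $-cA_\theta e$. By (2) and Lemma 1,
$$
\langle\nabla_\omega\mathbb V,-cA_\theta e\rangle=-c\|A_\theta e\|^2\le-c\,[e]_\theta^2/\Gamma^2,
$$
and likewise for $\lambda$. Put $B=210L\Gamma^5$. Since $c\ge4\Gamma^2B^2$, these two blocks together contribute at most $-2B^2m^2$.

Compare $h(z)$ first with its value at $(\theta,\omega^*,\lambda^*)$, then with $h_0(\theta)$, and then with $\nabla J(\theta)$. Since $s$ and $s'$ have the same law,
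$$
\|h(z)-\nabla J(\theta)\|\le2C_\psi m+\bar\varepsilon,\qquad\bar\varepsilon=C_\psi\sqrt{5\varepsilon_{app}}+\sqrt{\varepsilon_{sp}}. \tag{6}
$$
Write $g_k=\|\nabla J(\theta_k)\|$ and $\epsilon_k=\bar\varepsilon+\|\iota_k\|$. Note that $208L\Gamma^5+2C_\psi\le B$. By (5), (6) and Young's inequality,
$$
\begin{aligned}
\langle\nabla_\theta\mathbb V(z_k),h(z_k)+\iota_k\rangle&\le-g_k^2+g_k\epsilon_k+Bg_km_k+Bm_k\epsilon_k+\tfrac14B^2m_k^2\\
&\le-\tfrac12g_k^2+2\epsilon_k^2+\tfrac32B^2m_k^2 .
\end{aligned}
$$
Adding the other two blocks and using $B\ge1$, we obtain on every trajectory
$$
\langle\nabla\mathbb V(z_k),\bar G(z_k)+(\iota_k,0,0)\rangle\le-\tfrac12(g_k^2+m_k^2)+4\bar\varepsilon^2+\frac C{\sqrt K}. \tag{7}
$$

**Step 4: telescoping.** Let $\Psi(z,\xi)=\langle\nabla\mathbb V(z),G(z,\xi)-\bar G(z)\rangle$. It satisfies the hypotheses of Lemma 4 on $\mathcal Z$, so $|\sum_{k<K}\mathbb E\Psi(z_k,\xi_k)|\le C(1+\alpha K)$. The smoothness of $\mathbb V$, inequality (7) and the zero mean of $n_k$ give
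$$
\mathbb E\mathbb V(z_{k+1})-\mathbb E\mathbb V(z_k)\le\alpha\,\mathbb E\Big[-\tfrac12(g_k^2+m_k^2)+4\bar\varepsilon^2+\frac C{\sqrt K}+\Psi(z_k,\xi_k)\Big]+C\alpha^2 .
$$
Sum over $k<K$ and divide by $\alpha K/2$. Since $\mathbb V$ is bounded,
$$
\frac1K\sum_{k<K}\mathbb E[g_k^2+m_k^2]\le8\bar\varepsilon^2+C\Big(\frac1{\alpha K}+\frac1{\sqrt K}+\alpha\Big).
$$
Finally, $8\bar\varepsilon^2\le16\varepsilon_{sp}+80C_\psi^2\varepsilon_{app}$. ∎

### C.3 Proof of Theorem 3

**The instance.** Let $\eta=K^{-1/4}$ and $q=\tau\eta$, where $\tau\in(0,1/10]$ is a constant chosen below. States and actions lie in $\{0,1\}$, and the reward equals the action. Every state $s_k$, including $s_0$, is drawn independently of the past and equals $1$ with probability $q$. The parameter $\theta$ is a scalar, $\theta_0=0$, and
$$
\pi_\theta(1|0)=\tfrac12+\tfrac14\sin(\eta\theta),\qquad\pi_\theta(1|1)=\tfrac12+\tfrac14\sin\theta .
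$$
The assumptions hold with $C_\psi=1$, $L_\psi=2$, $\kappa=1$ and $\rho=1/2$. The critic is tabular and the state law never changes, so $\varepsilon_{app}=\varepsilon_{sp}=0$. We have
$$
J(\theta)=(1-q)\pi_\theta(1|0)+q\,\pi_\theta(1|1),\qquad\omega^*(\theta)(s)=\pi_\theta(1|s)+\frac{\gamma J(\theta)}{1-\gamma}.
$$
Thus $|J'|\le\eta/2$ everywhere, and $J'\ge\eta/12$ when $|\eta\theta|\le1$. For $\beta\le1$, the critic's entries stay in $[0,1/(1-\gamma)]$. Implicit constants below depend only on $\gamma,\bar\alpha,c$.

**The actor moves at a steady speed.** The actor step is $\alpha Y_k+\mathcal O(\alpha^2)$, where
$$
Y_k=\big(a_k+\gamma\omega_k(s_{k+1})-\omega_k(s_k)\big)\psi_{\theta_k}(s_k,a_k).
$$
The next state is independent of the action and the score has mean zero. Hence
$$
\mathbb E[Y_k|\mathcal F_k]=\partial\pi_{\theta_k}(1|s_k)=\partial\pi_{\theta_{k-1}}(1|s_k)+\mathcal O(\alpha).
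$$
The last derivative has conditional mean $J'(\theta_{k-1})=J'(\theta_k)+\mathcal O(\alpha)$ given $\mathcal F_{k-1}$. Here $\theta_{-1}=\theta_0$ and $\mathcal F_{-1}$ is trivial. We can therefore write $\theta_k=\hat\theta_k+\alpha M_k$, where $\hat\theta_0=0$,
$$
\hat\theta_{k+1}-\hat\theta_k=\alpha J'(\theta_k)+\mathcal O(\alpha^2),
$$
and $M_k$ is a sum of two martingales.

The score is at most $\eta$ in state $0$, so the martingale increments have second moment $\mathcal O(\eta^2+q)=\mathcal O(\eta)$. Since $\alpha^2K\eta\to0$, Doob's inequality shows that $\max_{k\le K}|\theta_k-\hat\theta_k|\le1/100$ with probability $1-o(1)$. Work on this event.

Let $K_1=\lfloor K/(1+\bar\alpha)\rfloor$. For large $K$, the increments of $\hat\theta$ are at most $2\alpha\eta/3$ in absolute value. So for $k\le K_1$ we have $|\eta\theta_k|\le1$ and $J'(\theta_k)\ge\eta/12$, which proves the third inequality. Up to time $K_1$, the increments of $\hat\theta$ then lie in $[\alpha\eta/13,\alpha\eta]$. Hence $\hat\theta$ crosses at least $c_1K^{1/4}$ full periods of length $2\pi$, where $c_1>0$ does not depend on $\tau$.

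**The critic falls behind.** In each period, $\hat\theta$ spends at least $1/(\alpha\eta)$ steps in each of the arcs $\{\sin\ge1/2\}$ and $\{\sin\le-1/2\}$. The values of the target $\omega^*(\theta_k)(1)$ on the two arcs differ by at least $0.98/4-\mathcal O(\eta)\ge1/5$.

The entry $\omega_k(1)$ changes only when $s_k=1$, and then by at most $\beta/(1-\gamma)$. Its expected total variation is thus at most $\tau c\bar\alpha K^{1/4}/(1-\gamma)$. Choose $\tau$ so that this is at most $c_1K^{1/4}/80$. By Markov's inequality, the total variation is at most $c_1K^{1/4}/20$ with probability at least $3/4$.

So with probability at least $1/2$, there are at least $c_1K^{1/4}/2$ periods during which $\omega_k(1)$ varies by at most $1/10$. In each such period, $|e_k(1)|\ge1/20$ throughout at least one of the two arcs. This accounts for at least $c_1K^{1/4}/(2\alpha\eta)=c_1K/(2\bar\alpha)$ steps. At each of these steps,
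$$
\|e_k\|^2\ge\frac1{400},\qquad\mathbb E_{\theta_k}(\phi^Te_k)^2\ge\frac q{400}=\frac{\tau}{400\,K^{1/4}} .
$$
The first two inequalities follow. ∎
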